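# Asymptotically Optimal Dual Control for Auto-Optimisation with Arbitrary Basis Functions in Slowly Changing Gaussian Environments

Claude

*Autonomous unpublished manuscript*

**Abstract**—A controller that seeks the optimum of a changing environment can never stop learning. This paper computes the resulting loss to leading order. The reward is linear in the unknown parameters, with any continuous basis on a compact operating range, and is measured in Gaussian noise. It need not be concave, smooth or single-peaked. The parameters follow a stationary Gaussian process of known law, slowed by a factor $\epsilon$, whose nondegenerate spectrum decays as $|\omega|^{-p}$ with $1<p<3$. We prove that the least long-run loss over all causal controllers is $(V^*+o(1))\epsilon^{(p-1)/(2p-1)}$. The constant $V^*$ comes from a static experiment design problem, and is the same for all controllable linear plants satisfying the regulator rank condition. For Gauss–Markov environments and integrator dynamics, the limit is attained by a suitably weighted, deterministic, one-step dual controller for exploration and exploitation (DCEE). No dither or excitation assumption is used. If $V^*>0$ and the optimal regressor is Lipschitz in the parameters, exploration weights of order $o(\epsilon^{-2/3})$ lose an unbounded factor. An example shows that small-signal probing can also lose an arbitrarily large factor.

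***Note to Practitioners***—Given a reward model, a noise level and the statistics of a slow Gaussian drift, the results tell a designer how much loss is unavoidable, and where and how often to probe. For Gauss–Markov drift and a directly adjustable set-point, a Kalman filter and a one-step minimisation suffice. The best probes may be rare, large excursions. The guarantees are asymptotic, and control effort is not penalised.

## I. Introduction

Auto-optimisation control keeps a system at the maximum of a reward that depends on an unknown environment. Measurements taken at the believed optimum may say little about whether the true optimum has moved. The input must therefore both regulate and investigate, as in Feldbaum's dual control problem [2]. Extremum seeking does this by adding a small perturbation [3].

Li, Chen, Yang and Yan [1], building on [4], proposed DCEE as an alternative. It minimises the sum of a tracking term and the predicted uncertainty, so that feedback generates the probing. Their aim is an optimal balance between the two in a changing environment. Their theorems give bounded errors for constant parameters under assumed persistent excitation, and a recent numerical development leaves closed-loop convergence to future work [5]. This leaves two questions: what is the best achievable performance, and can DCEE reach it?

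Quadratic hills with a wandering optimum were studied in early work on extremum control [6], [7]. For pricing with changing linear demand, Keskin and Zeevi [8] found the minimax order of the loss, which corresponds to our exponent $1/3$ at $p=2$. Regret bounds for changing Bayesian environments appear in [9]–[11], and [12] shows that a continuous temporal spectrum forces a positive loss. These bounds do not identify a leading constant. With constant parameters, sharp constants are known for finite linear bandits [13] and for a scalar quadratic model with injected probes [14]. To our knowledge, none is known for a general reward basis in a changing environment.

This paper makes three contributions.

1. It determines the optimal loss to leading order for every continuous basis on a compact range, in the Gaussian environments of Assumption 2, which need not be Markov (Theorems 1 and 4). The whole shape of the reward may drift, and the optimum may jump between peaks.
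2. For Gauss–Markov environments and integrator dynamics, it proves that weighted DCEE attains this limit (Theorem 2). Under a Lipschitz condition and with $V^*>0$, a fixed exploration weight does not (Theorem 3).
3. It shows, for the example of [1] with an added drifting offset, that small-signal probing is suboptimal by a factor that can be arbitrarily large.

Several ideas have precedents. Bounding information by the loss paid for it is used in [8], [14]. A design problem defines the constant in [13]. Uncertainty penalties in one-step costs go back at least to [15]; see also [16].

Section II states the problem and Section III proves the lower bound. Sections IV and V treat single integrators and linear systems. Sections VI and VII give an example and an application, and Section VIII concludes.

## II. Problem Statement

### A. Auto-Optimisation in a Changing Environment

The reward and its measurement are
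$$J(\theta,y)=J_0(y)+\phi(y)^T\theta,\qquad z(k)=J(\theta(k),y(k))+v(k),\tag{1}$$
where $\theta\in\mathbb R^m$ and $J_0$ collects the known terms. A causal controller determines $y(k)$, through the plant, from $\mathbf I_k=\{y(j),z(j):j<k\}$ and independent randomisation.

**Assumption 1.** The operating range $\mathcal Y\subset\mathbb R^q$ is compact, $J_0$ and $\phi$ are continuous on it, and $\phi(\mathcal Y)$ spans $\mathbb R^m$. An output outside $\mathcal Y$ is replaced in (1) by a nearest point of $\mathcal Y$.

**Assumption 2.** $\theta(k)=\Theta(\epsilon k)$, where $\Theta$ is a stationary Gaussian process with mean $\bar\theta$ and autocovariance $\frac1{2\pi}\int e^{i\omega t}S(\omega)d\omega$. The density $S$ is continuous and positive definite, and $|\omega|^pS(\omega)\to Q\succ0$ as $|\omega|\to\infty$, for some $1<p<3$.

**Assumption 3.** The $v(k)$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of $\Theta$, with $\sigma>0$.

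The model is known to the designer. Replacing $\theta$ by $Q^{-1/2}\theta$ and $\phi$ by $Q^{1/2}\phi$, **we take $Q=I$ throughout**. We write $\Theta_0=\Theta(0)$ and $K=\operatorname{cov}\Theta_0$, and use $C$ for constants.

Let $l(\theta)$ be a measurable maximiser of $J(\theta,\cdot)$, and put
$$h(\theta)=J(\theta,l(\theta)),\qquad g(\theta)=\phi(l(\theta)),\qquad \Delta_\theta(y)=h(\theta)-J(\theta,y).$$
Then $0\le\Delta_\theta\le C(1+|\theta|)$. The long-run loss is
$$\mathcal L_\epsilon=\limsup_{N\to\infty}\frac1N\sum_{k<N}\mathbb E\,\Delta_{\theta(k)}(y(k)).$$

The controller contributes no factor involving $\Theta$ to the likelihood. Hence the conditional law of $\Theta$ given the data is Gaussian, and is the same as if the realised outputs had been fixed in advance.

### B. The Price of Active Learning

The function $h$ is convex and Lipschitz, with subgradient $g$. By Alexandrov's theorem [17, Ch. 13], for almost every $\theta$ there is a matrix $W_\theta\succeq0$ such that
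$$g(\theta+x)=g(\theta)+W_\theta x+o(|x|).\tag{2}$$
Call such $\theta$ *regular*. There $h$ has a second-order expansion with Hessian $W_\theta$. Since $g$ is bounded, $L_\theta=\sup_{x\ne0}|g(\theta+x)-g(\theta)|/|x|$ is finite. Therefore
$$0\le h(\theta+x)-h(\theta)-g(\theta)^Tx\le\tfrac12L_\theta|x|^2,\qquad |\phi(y)-g(\theta)|^2\le2L_\theta\Delta_\theta(y).\tag{3}$$
The second bound follows from the first by inserting $h(\theta+x)\ge J(\theta+x,y)$ and optimising over $x$.

A *design* $\mu$ is a finite set of points $y_j\in\mathcal Y$ with weights $\mu_j>0$. Its cost and information are
$$\mu(\Delta_\theta)=\sum_j\mu_j\Delta_\theta(y_j),\qquad M_\mu=\sigma^{-2}\sum_j\mu_j\phi(y_j)\phi(y_j)^T.$$
With $\beta=1-1/p$ and $c_p=1/\sin(\pi/p)$, define
$$\boxed{V(\theta)=\inf_{\mu:\,M_\mu\succ0}\Big\{\mu(\Delta_\theta)+\frac{c_p}2\operatorname{tr}\big(W_\theta M_\mu^{-\beta}\big)\Big\},\qquad V^*=\mathbb E\,V(\Theta_0).}\tag{4}$$

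By continuity, a fixed countable list $\mathcal D$ of designs suffices in (4), so $V$ is measurable. Also $V\le C(1+|\theta|+\operatorname{tr}W_\theta)$. The measure $\operatorname{tr}W_\theta\,d\theta$ is dominated by the distributional Laplacian of $h$, whose mass on unit balls is uniformly bounded because $h$ is Lipschitz. Thus $V$ and $(1+|\theta|)\operatorname{tr}W_\theta$ are integrable against every Gaussian density.

Suppose that $\theta$ is regular and $g=g(\theta)\ne0$. Let $\Pi$ be the orthogonal projection onto $g^\perp$, and let $(\lambda_j,e_j)$ be orthonormal eigenpairs of $\Pi M_\mu\Pi$ on $g^\perp$. Weight placed at $l(\theta)$ costs nothing. As $s\to\infty$, the matrix $(M_\mu+sgg^T)^{-\beta}$ decreases to $\sum_j\lambda_j^{-\beta}e_je_j^T$. Hence
$$V(\theta)=\inf_{\mu:\,M_\mu\succ0}\Big\{\mu(\Delta_\theta)+\frac{c_p}2\sum_j\lambda_j^{-\beta}e_j^TW_\theta e_j\Big\}.\tag{5}$$
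Points with $g=0$ lie in the convex set of minimisers of $h$. At almost all of them, $W_\theta=0$ and $V=0$.

To study large excursions, we also use $\Delta^{(\nu)}=\Delta+\nu\Delta^2$ for $\nu\ge0$. Replacing $\Delta$ by $\Delta^{(\nu)}$ defines $\mathcal L^{(\nu)}_\epsilon$ and $V_\nu$, and (5) remains valid. The main case is $\nu=0$.

**Remark 1.** By (3), $\lambda_j\le2L_\theta\mu(\Delta_\theta)/\sigma^2$. So (5) is positive exactly when $W_\theta$ does not vanish on $g^\perp$. This means that the optimal regressor can move without a first-order change in the peak reward. Optimising the scale of $\mu$ assigns the fraction $(p-1)/(2p-1)$ of the objective to probing.

### C. Scaling and Filtering

Put
$$\tau=\epsilon^{1/(2p-1)},\qquad \eta^2=\tau^{p-1}=\epsilon^{(p-1)/(2p-1)},\qquad t_k=k\eta^4.$$
We call $t$ *local time*. The process $\Theta_\eta(t)=\Theta(\tau t)/\eta$ satisfies $\theta(k)=\eta\Theta_\eta(t_k)$. Its spectral density $S_\eta(\omega)=\tau^{-p}S(\omega/\tau)$ obeys
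$$C^{-1}(1+|\omega|)^{-p}I\preceq S_\eta(\omega)\preceq C|\omega|^{-p}I,\qquad S_\eta(\omega)\to|\omega|^{-p}I.\tag{6}$$
Its increments therefore have variance at most $C|t-s|^{p-1}$. They converge to those of $m$ independent copies of the fractional Brownian motion $B$ with spectrum $|\omega|^{-p}$ and $B(0)=0$. Write $\mathcal E(f)=\frac1{2\pi}\int|\omega|^p|\hat f|^2d\omega$, using the Frobenius norm for matrices.

**Lemma 1.** Let $\lambda>0$.

(a) The supremum of $2f(0)-\mathcal E(f)-\lambda\int_{-\infty}^0f^2$ over $f\in C_c^\infty(\mathbb R)$ is at least $c_p\lambda^{-\beta}$.

(b) There are finitely supported weights $(w_j)_{j\ge1}$, depending on $\kappa$ and summing to one, such that
$$\limsup_{\kappa\to0}\Big\{\mathbb E\Big(\sum_jw_jB(-j\kappa)\Big)^2+\frac1{\lambda\kappa}\sum_jw_j^2\Big\}\le c_p\lambda^{-\beta}.$$

*Proof:* Let $\xi$ be stationary Gaussian with density $s_b=(b^2+\omega^2)^{-p/2}$. Observe $\xi\,dt+\lambda^{-1/2}dB_0$ on $(-\infty,0]$, where $B_0$ is an independent Brownian motion. The Yovits–Jackson formula [18], [19] states that the optimal error $e$ in estimating $\xi(0)$ has variance
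$$E_b=\frac1{2\pi\lambda}\int\log(1+\lambda s_b)\,d\omega.$$
As $b\downarrow0$, this increases strictly to $c_p\lambda^{-\beta}$.

(a) Put $f(t)=\mathbb E[\xi(t)e]$. Orthogonality to the observations gives $e=e_0-\sqrt\lambda\int_{-\infty}^0f\,dB_0$, with $e_0$ in the closed span of $\xi$. Hence
$$E_b=f(0)=\mathbb Ee_0^2+\lambda\int_{-\infty}^0f^2,\qquad \mathbb Ee_0^2=\frac1{2\pi}\int\frac{|\hat f|^2}{s_b}\ge\mathcal E(f).$$
So $f\in H^{p/2}(\mathbb R)$, and the functional at $f$ is at least $E_b$. The functional is continuous on $H^{p/2}$, in which $C_c^\infty$ is dense.

(b) Choose a filter $\varphi_b\in C_c^\infty(0,\infty)$ whose error $\frac1{2\pi}\int|1-\hat\varphi_b|^2s_b+\|\varphi_b\|_2^2/\lambda$ is at most $c_p\lambda^{-\beta}$. Define $\varphi$ by
$$1-\hat\varphi=(1-\hat\varphi_b)\Big(\frac{i\omega}{b+i\omega}\Big)^2.$$
This kernel is causal, continuous on $[0,\infty)$, exponentially decaying and of integral one. Moreover,
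$$|1-\hat\varphi|^2|\omega|^{-p}\le|1-\hat\varphi_b|^2s_b,\qquad \|\varphi\|_2\le\|\varphi_b\|_2+C\sqrt b.$$
Take $w_j$ proportional to $\varphi(j\kappa)$ for $j\le\kappa^{-2}$. By convergence of Riemann sums, the expression in (b) tends to $\frac1{2\pi}\int|1-\hat\varphi|^2|\omega|^{-p}+\|\varphi\|_2^2/\lambda$. Let $b\to0$ slowly. ∎

## III. Fundamental Limit of Dual Control

Fix $\nu\ge0$ and a regular point $\vartheta$ with $g=g(\vartheta)\ne0$. Write $W=W_\vartheta$, $\Omega=(W/2)^{1/2}$ and $\psi=\phi-g$. A *test function* is a function $\rho\in C_c^\infty(\mathbb R;\mathbb R^{m\times m})$ with $g^T\rho=0$. Its columns are changes of the environment that cannot be seen at the optimum. Put
$$D(\rho)=2\operatorname{tr}(\Omega\rho(0))-\mathcal E(\rho),\qquad \Lambda_\rho=\sigma^{-2}\int_{-\infty}^0\rho\rho^Tdt.$$

**Lemma 2.** If $0<V'<V_\nu(\vartheta)$, there is a test function with $D(\rho)\ge V'$ and
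$$\psi(y)^T\Lambda_\rho\psi(y)\le\Delta^{(\nu)}_\vartheta(y)\quad\text{for all }y\in\mathcal Y.\tag{7}$$

*Proof:* Consider the pairs $(\mu(\Delta^{(\nu)}_\vartheta),\Pi M_\mu\Pi)$ over all designs of cost at most $V_\nu(\vartheta)$, including singular and empty ones. Their closure $\mathcal C$ is convex, and is compact by (3). Define
$$\Phi(c,M,\rho)=c+D(\rho)-\sigma^2\operatorname{tr}(\Lambda_\rho M).$$
For a nonsingular design, the choice $\rho=\sum_jf_je_je_j^T\Omega$ gives
$$\Phi=c+\frac12\sum_je_j^TWe_j\Big[2f_j(0)-\mathcal E(f_j)-\lambda_j\int_{-\infty}^0f_j^2\Big].$$
So $\sup_\rho\Phi\ge V_\nu(\vartheta)$ by Lemma 1(a) and (5). This extends to every $(c,M)\in\mathcal C$. Indeed, adding a small nonsingular design to an approximating one gives $\Pi M_\mu\Pi\succeq M$ at a cost arbitrarily close to $c$.

The function $\Phi$ is continuous and affine on the compact convex set $\mathcal C$, and concave in $\rho$. Fan's theorem [20] therefore allows the minimum and supremum to be exchanged, and some $\rho$ has $\Phi\ge V'$ throughout $\mathcal C$. The empty design gives $D(\rho)\ge V'$.

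Let $s=\sup\psi^T\Lambda_\rho\psi/\Delta^{(\nu)}_\vartheta$, with $0/0=0$. It is finite by (3). If $s\le1$, we are done. Otherwise, one-point designs of cost $V_\nu(\vartheta)$ give
$$D(\rho)\ge V'+(s-1)V_\nu(\vartheta)\ge sV'.$$
Then $\rho/\sqrt s$ satisfies (7), and $D(\rho/\sqrt s)\ge D(\rho)/\sqrt s\ge V'$. ∎

Next consider a window $0\le t_k<T$, with $T$ an integer. The controller may have run for any length of time before it. Condition on $\Theta_0=\vartheta$, and let $\langle\cdot\rangle_\vartheta$ denote conditional expectation averaged over the steps of the window. Put
$$F=\frac{\langle\Delta^{(\nu)}_{\theta(k)}(y(k))\rangle_\vartheta}{\eta^2},\qquad a_k=\frac{\psi(y(k))}\eta,\qquad \delta_k=\frac{\Delta^{(\nu)}_\vartheta(y(k))}{\eta^2}.$$
Divide the window into blocks of local length $\kappa$, with $1/\kappa$ an integer. Block $i$ ends at $s_i=i\kappa$. Inside averages, $i$ denotes the block containing $k$.

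**Lemma 3.** Let $\rho$ be a test function supported in $(-T_0,T_0)$, with $T_0$ an integer and $D(\rho)\ge0$. Suppose that $F$ stays bounded. Let $o(1)$ refer to $\eta\to0$ followed by $\kappa\to0$.

(a) If (7) holds, then $F\ge(1-T_0/T)D(\rho)-o(1)$.

(b) In any case, with $\bar a_i$ the mean of $a_k$ over block $i$,
$$F+\|\Lambda_\rho\|\,\langle|a_k-\bar a_i|^2\rangle_\vartheta\ge(1-T_0/T)D(\rho)-o(1).$$

*Proof:* Constants may depend on $\vartheta,\nu,T,\rho$ and the bound on $F$.

*Step 1: splitting the loss.* Let $X(t)=\Theta_\eta(t)-\vartheta/\eta$. By (6) and Gaussian regression, its increments have conditional mean and standard deviation at most $C|t-s|^{(p-1)/2}$. Put $h_\eta(x)=\eta^{-2}[h(\vartheta+\eta x)-h(\vartheta)-\eta g^Tx]$. Then
$$\eta^{-2}\Delta_{\theta(k)}(y(k))=\eta^{-2}\Delta_\vartheta(y(k))-a_k^TX(t_k)+h_\eta(X(t_k)).$$
By (3), $|a_k|^2\le C\eta^{-2}\Delta_\vartheta(y(k))$ and $0\le h_\eta(x)\le C|x|^2$. Also $h_\eta(x)\to\frac12x^TWx$ locally uniformly. For $\nu=0$, it follows that $\langle\delta_k\rangle_\vartheta\le C$ and
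$$F\ge\big\langle\delta_k-a_k^TX(t_k)+\tfrac12X(t_k)^TWX(t_k)\big\rangle_\vartheta-o(1).\tag{8}$$

Both conclusions also hold for $\nu>0$. The bound $|\Delta_{\theta(k)}-\Delta_\vartheta|\le C\eta|X(t_k)|$ shows that $\langle\Delta_\vartheta^2/\eta^2\rangle_\vartheta\le C$. Furthermore,
$$\eta^{-2}(\Delta_{\theta(k)}^2-\Delta_\vartheta^2)\ge-2\Delta_\vartheta|a_k||X(t_k)|\ge-C\eta^{1/2}(\Delta_\vartheta/\eta)^{3/2}|X(t_k)|,$$
and the last term has vanishing mean by Hölder's inequality.

Replacing $X(t_k)$ by $X(s_i)$ changes (8) by $O(\kappa^{(p-1)/2})$. Let $\hat X_i$ and $P_i$ be the mean and covariance of $X(s_i)$ given $\Theta_0$ and all data before $s_i$. These data include every $a_k$ of block $i$, so
$$F\ge\big\langle\delta_k-a_k^T\hat X_i+\tfrac12\hat X_i^TW\hat X_i\big\rangle_\vartheta+\tfrac12\langle\operatorname{tr}WP_i\rangle_\vartheta-o(1).\tag{9}$$

*Step 2: only variation within blocks is informative.* Let $b_i$ be any random vectors with $\langle|b_i|^2\rangle_\vartheta\le C$, and put $d_k=a_k-b_i$. We claim that
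$$\tfrac12\langle\operatorname{tr}WP_i\rangle_\vartheta+\langle d_k^T\Lambda_\rho d_k\rangle_\vartheta\ge(1-T_0/T)D(\rho)-o(1).\tag{10}$$

First fix the outputs and take $f\in C_c^\infty((0,\infty);\mathbb R^m)$. The spectral representation provides a centred Gaussian functional $\xi$ of $\Theta_\eta$ such that
$$\operatorname{cov}(\Theta_\eta(t),\xi)=f(t),\qquad \mathbb E\xi^2=\mathcal E_\eta(f):=\frac1{2\pi}\int\hat f^*S_\eta^{-1}\hat f.$$
The variable $\xi'=\xi-\eta\sigma^{-2}\sum_{t_k<s_i}\phi(y(k))^Tf(t_k)v(k)$ is uncorrelated with $\Theta_0$ and with every measurement before $s_i$. Apply $\mathbb E[w^T(X(s_i)-\hat X_i)-\xi']^2\ge0$ to each column $w$ of $\Omega$ and sum. For every matrix function $\tilde\rho\in C_c^\infty(0,\infty)$, this gives
$$\tfrac12\operatorname{tr}WP_i\ge2\operatorname{tr}(\Omega\tilde\rho(s_i))-\mathcal E_\eta(\tilde\rho)-\frac{\eta^2}{\sigma^2}\sum_{t_k<s_i}|\tilde\rho(t_k)^T\phi(y(k))|^2.\tag{11}$$
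Under feedback, $P_i$ is the same function of the realised outputs. Hence (11) holds on every sample path for all $\tilde\rho$ at once, and $\tilde\rho$ may be random.

Let $b(t)$ be the step function with values $b_j$, extended by zero and mollified at scale $\eta^{1/3}$. For $s_i>T_0$, choose
$$\tilde\rho(t)=\big[I-\eta\,g\,b(t)^T/|g|^2\big]\rho(t-s_i).$$
For fixed $\kappa$, the correction to $\rho(t-s_i)$ is $O_P(\eta^{1/3})$ in $H^2$. By (6), $\mathcal E_\eta\le C\|\cdot\|_{H^2}^2$ and $\mathcal E_\eta(\rho)\to\mathcal E(\rho)$. Since $g^T\rho=0$,
$$\tilde\rho(t_k)^T\phi(y(k))=\eta\,\rho(t_k-s_i)^T\Big[a_k-b(t_k)-\eta\frac{g^Ta_k}{|g|^2}b(t_k)\Big].$$
The squared difference between the bracket and $d_k$, averaged over the window, tends to zero in probability. Thus
$$\tfrac12\operatorname{tr}WP_i+\frac{\eta^4}{\sigma^2}\sum_{t_k<s_i}|\rho(t_k-s_i)^Td_k|^2\ge D(\rho)-o_P(1).$$
The left side is nonnegative, so its expectation is at least $D(\rho)-o(1)$. Average over $i$ and use
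$$\frac\kappa{\sigma^2}\sum_{i:\,s_i>t_k}(\rho\rho^T)(t_k-s_i)\preceq\Lambda_\rho+C\kappa I.$$
This proves (10).

*Step 3: variation must be paid for.* Let $\Lambda\succeq0$ satisfy (7). For $y\in\mathcal Y$, put $a=\psi(y)/\eta$, $\delta=\Delta^{(\nu)}_\vartheta(y)/\eta^2$ and
$$G(y,x)=(a-Wx)^T\Lambda(a-Wx)-\big(\delta-a^Tx+\tfrac12x^TWx\big).$$
By (3) and (7),
$$G(y,x)\le C(|x|\sqrt\delta+|x|^2).\tag{12}$$
At $y=l(\vartheta+\eta u)$, (2) gives $a\to Wu$ and $\delta\to\frac12u^TWu$. So (7) implies $W\Lambda W\preceq W/2$.

For any $R,s>0$ and all small $\eta$, we claim that $G\le s(1+\delta)$ whenever $|x|\le R$. Suppose that this fails along a sequence. By (12), $\delta$ is bounded, so we may pass to a limit $(a,\delta,x)$. The inequality $a^Tx'-\delta\le h_\eta(x')$ becomes $a^Tx'-\delta\le\frac12x'^TWx'$ for all $x'$. Hence $a=Wu$ for some $u$, and $\delta\ge\frac12u^TWu$. The limit of $G$ is then at most $(u-x)^T(W\Lambda W-W/2)(u-x)\le0$, a contradiction.

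The fourth moments of $\hat X_i$ are bounded. Use the claim on $|\hat X_i|\le R$, and (12) with Cauchy–Schwarz elsewhere. Letting $R\to\infty$ and $s\to0$ yields
$$\langle G(y(k),\hat X_i)\rangle_\vartheta\le o(1).\tag{13}$$

For (a), combine (9), (10) and (13) with $b_i=W\hat X_i$ and $\Lambda=\Lambda_\rho$. For (b), take $b_i=\bar a_i$ and $\Lambda=0$. ∎

**Theorem 1.** Under Assumptions 1–3, for any plant and any family of causal controllers,
$$\liminf_{\epsilon\to0}\epsilon^{-(p-1)/(2p-1)}\mathcal L_\epsilon\ge V^*.$$
More generally, $\liminf\eta^{-2}\mathcal L_\epsilon^{(\nu)}\ge\mathbb E V_\nu(\Theta_0)$ for every $\nu\ge0$.

*Proof:* Take a sequence $\epsilon\to0$ realising the lower limit. Tile the time axis by windows of local length $T$. Some window has mean loss at most $\mathcal L_\epsilon^{(\nu)}+\eta^3$. By stationarity, we may move its start to time zero. Then $\eta^{-2}\mathcal L^{(\nu)}_\epsilon+\eta\ge\mathbb EF(\Theta_0)$.

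Lemmas 2 and 3(a) give $\liminf_{T\to\infty}\liminf_{\eta\to0}F(\vartheta)\ge V_\nu(\vartheta)$ for almost every $\vartheta$. Since $F\ge0$, two applications of Fatou's lemma finish the proof. ∎

## IV. DCEE for Single Integrator

### A. Algorithm Development

Let $y(k+1)=y(k)+u(k)$, so that each output can be chosen freely.

**Assumption 4.** The environment is Gauss–Markov: $d\Theta=H(\Theta-\bar\theta)dt+dB_0$, where $H$ is Hurwitz and $B_0$ is a standard vector Brownian motion.

Now $p=2$, $c_p=1$, $\beta=1/2$ and $\epsilon=\eta^6$. The Kalman filter gives the mean $\hat\theta_k$ and covariance $\Sigma_k\preceq K$ of $\theta(k)$ given $\mathbf I_k$. All moments of $\hat\theta_k$ are uniformly bounded. A measurement at $y$ would leave the covariance
$$\Sigma_k^+(y)=\Sigma_k-\gamma_k(y)\gamma_k(y)^T,\qquad \gamma_k(y)=\frac{\Sigma_k\phi(y)}{\sqrt{\sigma^2+\phi(y)^T\Sigma_k\phi(y)}}.$$
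For a weight function $\Gamma\succeq0$, the *weighted DCEE law* is
$$y(k)\in\arg\min_{y\in\mathcal Y}\Big\{\Delta_{\hat\theta_k}(y)+\epsilon^{-2/3}\operatorname{tr}\big(\Gamma(\hat\theta_k)\Sigma_k^+(y)\big)\Big\}.\tag{14}$$
This has the two-term structure of [1]. It measures exploitation by the reward gap, uses the exact posterior in place of an ensemble, and weights the exploration term.

The weight is constructed in three stages from a tolerance $\zeta\in(0,1)$ and two large numbers $L,R$.

*Ideal weight.* Let $\mu_\theta$ be the first design in $\mathcal D$ within $\zeta$ of the infimum (4), and write $M=M_{\mu_\theta}$. Let $\Gamma_*(\theta)\succeq0$ solve the Lyapunov equation
$$\Gamma_*M^{1/2}+M^{1/2}\Gamma_*=W_\theta/2.$$
Multiplying by $M^{-1/2}$ and taking traces gives
$$\mu_\theta(\Delta_\theta)+2\operatorname{tr}\Gamma_*(\theta)\le V(\theta)+\zeta.\tag{15}$$
For symmetric $Z$, expanding $\operatorname{tr}[\Gamma_*(Z-M^{-1/2})M(Z-M^{-1/2})]\ge0$ gives
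$$\tfrac12\operatorname{tr}(W_\theta Z)\le\operatorname{tr}(\Gamma_*ZMZ)+\operatorname{tr}\Gamma_*.\tag{16}$$

*Smoothing.* Approximate $\Gamma_*$ in $L^1$, under the law of $\Theta_0$, by a smooth, compactly supported, positive semidefinite function. Add $\zeta I$ and call the result $\Gamma_0$. Let $\mathcal B$ be the set where $\Gamma_0\succeq\Gamma_*$ fails. Take the approximation close enough that
$$\mathbb E\operatorname{tr}\Gamma_0\le\mathbb E\operatorname{tr}\Gamma_*+(m+1)\zeta,\qquad \mathbb E\big[\mathbf 1_{\mathcal B}(1+|\Theta_0|)\operatorname{tr}W_{\Theta_0}\big]\le\zeta^2.\tag{17}$$

*Safeguard near competing peaks.* Let $\mathcal G$ be the set of regular $\theta$ with $|\theta|\le L$ and $L_\theta\le L$. By mollification, choose a smooth $\chi:\mathbb R^m\to[0,1]$ that is zero within distance $R\eta$ of $\mathcal G$ and one at distance $3R\eta$ or more. Its derivatives of order $j=1,2$ can be bounded by $C(R\eta)^{-j}$. Set
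$$\Gamma(\theta)=\Gamma_0(\theta)+\zeta^{-2}\sqrt{1+|\theta|^2}\,\chi(\theta)I.\tag{18}$$

### B. Optimality Analysis

Write $\gamma_k=\gamma_k(y(k))$. The filter equations give
$$\begin{aligned}\Sigma_{k+1}&=\Sigma_k-\gamma_k\gamma_k^T+\epsilon I+O(\epsilon\|\Sigma_k\|+\epsilon^2),\\ \hat\theta_{k+1}-\bar\theta&=e^{\epsilon H}(\hat\theta_k-\bar\theta+\gamma_k\iota_k),\end{aligned}\tag{19}$$
where $\iota_k$ is standard normal and independent of $\mathbf I_k$.

Let $\langle\cdot\rangle$ denote expectation with $k$ uniform on $\{0,\dots,N-1\}$. Take $N\ge\epsilon^{-3}$ such that the mean loss is within $\epsilon$ of $\mathcal L_\epsilon$. End terms of telescoping sums are then negligible. Convergence in probability refers to the same measure.

By (19), $\operatorname{tr}\Sigma_{k+1}+|\gamma_k|^2\le\operatorname{tr}\Sigma_k+C\epsilon$. Averaging this inequality and its square yields
$$\langle|\gamma_k|^2\rangle\le C\epsilon,\qquad \langle|\gamma_k|^2\operatorname{tr}\Sigma_{k+1}\rangle\le C\epsilon\langle\operatorname{tr}\Sigma_k\rangle+C\epsilon^2.\tag{20}$$

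**Theorem 2.** Under Assumptions 1–4, the parameters $\zeta,L,R$ can be chosen as functions of $\epsilon$ so that the law (14) with weight (18) satisfies
$$\lim_{\epsilon\to0}\epsilon^{-1/3}\mathcal L_\epsilon=V^*.$$

*Proof:* First fix $\zeta,L,R$. Below, $C$ depends only on the model, while $C_1$ may also depend on $\zeta$ and $L$. The conditional loss is
$$\mathbb E[\Delta_{\theta(k)}(y(k))\mid\mathbf I_k]=\Delta_{\hat\theta_k}(y(k))+U_k,\qquad U_k=\mathbb E[h(\theta(k))\mid\mathbf I_k]-h(\hat\theta_k)\ge0.$$
These two terms are the costs of probing and of uncertainty.

*Step 1: probing.* Put $Z_k=\Sigma_k/\eta^2$, $\bar z=\langle\|Z_k\|^2\rangle^{1/2}$ and $\Gamma_k=\Gamma(\hat\theta_k)$. The output (14) attains
$$b_k:=\max_{y\in\mathcal Y}\Big\{\frac{\phi(y)^TZ_k\Gamma_kZ_k\phi(y)}{\sigma^2+\phi(y)^T\Sigma_k\phi(y)}-\Delta_{\hat\theta_k}(y)\Big\}\ge0.\tag{21}$$
Evaluating at $m$ fixed points with independent regressors gives
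$$\lambda_{\min}(\Gamma_k)\|Z_k\|^2\le C(1+|\hat\theta_k|+b_k).\tag{22}$$

The increment of $\operatorname{tr}(\Gamma_k\Sigma_k)$ is
$$\operatorname{tr}[\Gamma_k(\Sigma_{k+1}-\Sigma_k)]+\operatorname{tr}[(\Gamma_{k+1}-\Gamma_k)\Sigma_{k+1}].$$
The matrix $\Sigma_{k+1}$ is determined by $\mathbf I_k$. For small $\eta$, Taylor's formula and (19) give
$$\|\mathbb E[\Gamma_{k+1}-\Gamma_k\mid\mathbf I_k]\|\le C_1\Big[\frac{|\gamma_k|^2}{R^2\eta^2}+\frac\epsilon\eta(1+|\hat\theta_k|^2)\Big].$$
Average the increment, and use (19), (20) and Cauchy–Schwarz. Together with (21), this yields
$$\frac{\langle\Delta_{\hat\theta_k}(y(k))+b_k\rangle}{\eta^2}=\frac{\langle\gamma_k^T\Gamma_k\gamma_k\rangle}\epsilon\le\langle\operatorname{tr}\Gamma_k\rangle+\Big(\frac{C_1}{R^2}+o(1)\Big)(1+\bar z).\tag{23}$$
By (22), $\zeta\bar z^2\le C(1+\langle b_k\rangle)$. Combining this with (23),
$$\limsup\bar z^2\le C/\zeta,\qquad \langle b_k\rangle=O(\eta^2).\tag{24}$$
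In particular, $\hat\theta_k-\theta(k)=O(\eta)$ in root mean square. Chebyshev's inequality gives
$$\langle\chi(\hat\theta_k)\rangle\le\mathbb P(\Theta_0\notin\mathcal G)+m\bar z/R^2.$$
Choose $L$ and then $R$ large. By Cauchy–Schwarz, the second term of (18) contributes at most $\zeta$ to $\langle\operatorname{tr}\Gamma_k\rangle$. Thus (17) and (23) imply
$$\limsup\eta^{-2}\langle\Delta_{\hat\theta_k}(y(k))\rangle\le\mathbb E\operatorname{tr}\Gamma_*+C\zeta.\tag{25}$$

*Step 2: uncertainty where $\chi(\hat\theta_k)=1$.* Since $h$ is Lipschitz, $U_k\le C\eta\|Z_k\|^{1/2}$. Hölder's inequality and (24) give $\langle U_k\mathbf 1_{b_k>1}\rangle=O(\eta^{5/2})$.

If $\chi(\hat\theta_k)=1$ and $b_k\le1$, then (22) gives $\Sigma_k\preceq s^2I$ with $s^2=C\zeta\eta^2$. Let $\xi$ be an independent standard normal vector. The function $\varphi(t)=\mathbb E_\xi h(\hat\theta_k+t\Sigma_k^{1/2}\xi)$ is convex. Hence, on this event,
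$$U_k=\varphi(1)-\varphi(0)\le\varphi(2)-\varphi(1)\le\mathbb E\big[h(\theta(k)+\sqrt3s\xi)-h(\theta(k))\mid\mathbf I_k\big].$$
The last step uses $4\Sigma_k\preceq\Sigma_k+3s^2I$ and Jensen's inequality. The right side is nonnegative on every sample path. Its expectation is at most $Cs^2$, because a Gaussian integral of $h$ is smooth in the covariance near $K$. So the region $\chi=1$ contributes at most $(C\zeta+o(1))\eta^2$.

*Step 3: uncertainty where $\chi(\hat\theta_k)<1$.* Apply (3) at a point of $\mathcal G$ within $3R\eta$ of $\hat\theta_k$. This gives $U_k/\eta^2\le L(9R^2+\operatorname{tr}Z_k)/2$, which is uniformly integrable by (24).

Now expand $h$ at the true parameter $\theta=\theta(k)$. Its law is fixed, it is almost surely regular, and $(\hat\theta_k-\theta)/\eta$ and $Z_k$ are bounded in probability. So (2) and (3) give
$$U_k/\eta^2=\tfrac12\operatorname{tr}(W_\theta Z_k)+o_P(1).$$
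Since $b_k$, $\Sigma_k$ and $\hat\theta_k-\theta$ vanish in probability, (21) gives, uniformly in $y$,
$$\phi(y)^TZ_k\Gamma_0(\theta)Z_k\phi(y)\le\sigma^2\Delta_\theta(y)+o_P(1).$$
For $\theta\notin\mathcal B$, sum this over the design $\mu_\theta$ and apply (16). The result is
$$\tfrac12\operatorname{tr}(W_\theta Z_k)\le\mu_\theta(\Delta_\theta)+\operatorname{tr}\Gamma_*(\theta)+o_P(1).$$
For $\theta\in\mathcal B$, (22) gives instead the bound $C\zeta^{-1/2}(1+|\theta|)\operatorname{tr}W_\theta+o_P(1)$. Uniform integrability, (17) and Step 2 now yield
$$\limsup\eta^{-2}\langle U_k\rangle\le\mathbb E\big[\mu_{\Theta_0}(\Delta_{\Theta_0})+\operatorname{tr}\Gamma_*\big]+C\zeta.$$

Adding (25) and using (15) gives $\limsup\eta^{-2}\mathcal L_\epsilon\le V^*+C\zeta$. Let $\zeta\to0$ sufficiently slowly with $\epsilon$, and apply Theorem 1. ∎

**Remark 2.** Inequality (22) replaces the excitation assumption of [1]. When the uncertainty is large, some probe is worth more than it costs, and (14) takes the most valuable one.

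The weight in front of the exploration term cannot in general be of smaller order.

**Theorem 3.** Let Assumptions 1–4 hold, let $g$ be Lipschitz, and let $V^*>0$. If (14) uses weights with $\sup_\theta\|\Gamma_\epsilon(\theta)\|\to0$, then $\epsilon^{-1/3}\mathcal L_\epsilon\to\infty$.

*Proof:* Comparison with $y=l(\hat\theta_k)$ in (14) gives $\Delta_{\hat\theta_k}(y(k))\le\eta^{-4}\gamma_k^T\Gamma_k\gamma_k$. By (3) and (20), the long-run mean of $|\phi(y(k))-g(\hat\theta_k)|^2$ is $o(\eta^2)$.

Tile time by windows and blocks as in Section III. By (19) and (20), the long-run mean-square displacement of $\hat\theta_k$ within a block is at most $(C\kappa+o(1))\eta^2$. Since $g$ is Lipschitz, $|a_k-\bar a_i|^2$ has long-run mean at most $C\kappa+o(1)$. This quantity does not depend on $\vartheta$.

Adding $\kappa^{-1/2}|a_k-\bar a_i|^2$ to the normalised loss therefore raises its mean by at most $C\sqrt\kappa+o(1)$. Repeat the proof of Theorem 1 for this augmented loss, using Lemma 3(b) and the limits $\eta\to0$, $\kappa\to0$, $T\to\infty$. The conditional lower limit at $\vartheta$ is at least $D(\rho)$ for every test function.

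At almost every $\vartheta$ with $V(\vartheta)>0$, Remark 1 gives a unit vector $e\perp g$ with $e^TWe>0$. Take $\rho=f\,ee^T\Omega$ and let $\lambda\to0$ in Lemma 1(a). Then $\sup_\rho D(\rho)=\infty$ on a set of positive probability, and Fatou's lemma concludes the proof. ∎

Theorem 3 covers certainty equivalence, where $\Gamma=0$, and every bounded total weight $\epsilon^{-2/3}\Gamma$ that is independent of $\epsilon$.

## V. Dual Control for Linear Systems

We return to general $p$ and drop Assumption 4. The plant is
$$x(k+1)=\mathsf Ax(k)+\mathsf Bu(k),\qquad y(k)=\mathsf Cx(k),$$
with known matrices and measured state $x\in\mathbb R^n$.

**Assumption 5.** The pair $(\mathsf A,\mathsf B)$ is controllable and $\operatorname{rank}\begin{bmatrix}\mathsf A-I&\mathsf B\\\mathsf C&0\end{bmatrix}=n+q$.

Following [1], solve $(\mathsf A-I)\Psi+\mathsf{BG}=0$ and $\mathsf C\Psi=I$, and apply $u=-\mathsf Kx+(\mathsf G+\mathsf K\Psi)r$ for a reference $r$. Choose $\mathsf K$ so that $(\mathsf A-\mathsf{BK})^n=0$. The output then reaches each new constant reference in $n$ steps.

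**Lemma 4.** Let $\theta\sim\mathcal N(\bar\theta,K)$ and $\theta'$ be jointly Gaussian with the same mean. If $s^2=\mathbb E|\theta-\theta'|^2$ is small enough, then $\mathbb E\Delta_\theta(l(\theta'))\le Cs^2$.

*Proof:* Put $e=\theta-\theta'$ and $K'=\operatorname{cov}\theta'$. We have
$$\Delta_\theta(l(\theta'))\le\Delta_\theta(l(\theta'))+\Delta_{\theta'}(l(\theta))=(g(\theta)-g(\theta'))^Te.$$
For $x\sim\mathcal N(\bar\theta,P)$, define $\Xi(P)=P^{-1}\mathbb E[(x-\bar\theta)g(x)^T]$. This function is smooth near $K$, because $g$ is bounded. By Gaussian regression, the right side above has expectation
$$\operatorname{tr}\big[\operatorname{cov}(e,\theta)(\Xi(K)-\Xi(K'))\big]+\operatorname{tr}\big[\operatorname{cov}(e)\,\Xi(K')\big].$$
Both $\operatorname{cov}(e,\theta)$ and $K-K'$ are $O(s)$, and the result follows. ∎

**Theorem 4.** Under Assumptions 1–3 and 5,
$$\inf_{\text{causal controllers}}\mathcal L_\epsilon=\big(V^*+o(1)\big)\,\epsilon^{(p-1)/(2p-1)}\qquad(\epsilon\to0).$$

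*Proof:* By Theorem 1, it suffices to construct a controller. Fix $\zeta>0$ and restart the following procedure in every window of local length $T$. After each reference change, wait $n$ steps. A fixed number of changes costs $O(1)$, which is negligible against the window's loss scale $T\eta^{-2}$.

A *scan of weight $s$* holds each of $m$ fixed points with independent regressors for $\lceil s\eta^{-2}\rceil$ steps, and estimates $\theta$ by least squares. Each window starts with a scan of weight one, whose result is the *pilot* $\vartheta$. This adds $O(1/T)$ to the normalised loss. The pilot is Gaussian with mean $\bar\theta$, and $\mathbb E|\vartheta-\Theta_0|^2=O(\eta^2)$. One of two modes is then used for the rest of the window.

*Main mode with design $\mu$.* Divide the window into blocks of local length $\kappa$. At the start of each block, hold each $y_j$ for $\lceil\kappa\mu_j\eta^{-2}\rceil$ steps and compute a least-squares estimate. This takes local time $O(\eta^2)$. Divided by $\eta$, the estimate equals $\Theta_\eta$ at the start of the block, plus independent noise of covariance $(\kappa M_\mu)^{-1}$, up to a vanishing mean-square error.

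Along each eigenvector of $M_\mu$, combine the estimates of earlier blocks with the weights of Lemma 1(b) for the corresponding eigenvalue. Call the result $\hat\theta$, and hold $l(\hat\theta)$ for the rest of the block. Until enough blocks are available, use $\hat\theta=\vartheta$.

Let $F_\mu(\vartheta)$ be the normalised loss of this mode conditional on the pilot. We claim that, for regular $\vartheta$,
$$\limsup_{\kappa\to0}\limsup_{T\to\infty}\limsup_{\eta\to0}F_\mu(\vartheta)\le\mu(\Delta_\vartheta)+\frac{c_p}2\operatorname{tr}(W_\vartheta M_\mu^{-\beta}).\tag{26}$$

The probes contribute $\mu(\Delta_\vartheta)$. For the holding periods, write $\theta(k)=\vartheta+\eta X$ and $\hat\theta=\vartheta+\eta\hat X$. Conditionally, $X$ and $\hat X$ are Gaussian with bounded moments. By (2) and (3), the normalised loss tends locally uniformly to $\frac12(X-\hat X)^TW_\vartheta(X-\hat X)$, and is dominated by $CL_\vartheta(|X|^2+|\hat X|^2)$. For fixed $\kappa$, the initial blocks contribute $O(1/T)$.

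In later blocks the weights sum to one, so $X-\hat X$ involves only increments of $\Theta_\eta$ and fresh noise. By Assumption 2, the autocovariance of $\Theta$ is Hölder of every order below $\min(1,p-1)$, and this number exceeds $(p-1)/2$. The covariance between these increments and the pilot therefore tends to zero. Conditioning thus leaves their fractional Brownian limit unchanged. The limiting error covariance is diagonal in the eigenbasis of $M_\mu$, and the drift within a block is $O(\kappa^{(p-1)/2})$. Lemma 1(b) now gives (26).

*Fallback mode.* At local time intervals of $\zeta^{1/(p-1)}$, perform a scan of weight $1/\zeta$ and hold the maximiser for its estimate. The scan times and points are deterministic, so these estimates can be defined on every sample path. They are jointly Gaussian with $\theta(k)$, have mean $\bar\theta$, and have mean-square error at most $C\zeta\eta^2$.

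Losses are nonnegative, so Lemma 4 bounds the normalised contribution of the holding periods by $C\zeta$, whichever event triggers this mode. By Cauchy–Schwarz, the scans contribute at most $C_\zeta\,\mathbb P(\text{fallback})^{1/2}$.

*Selection.* Use the main mode with the first $\mu\in\mathcal D$ whose probes fit in a block and for which $F_\mu(\vartheta)\le V(\vartheta)+\zeta$. If there is none, use the fallback mode.

The pilot's density converges to that of $\Theta_0$ under a common Gaussian envelope. Hence $\mathbb EV(\vartheta)\to V^*$. By (26) and the reverse Fatou lemma, $\mathbb P(\text{fallback})\to0$ in the same iterated limit. The normalised loss is therefore at most $V^*+C\zeta$ for suitable $\kappa,T$ and all small $\eta$. Since $\zeta$ is arbitrary, the theorem follows. ∎

## VI. Analytical Example

Consider the reward $2y-\theta y^2$ of [1] on $[0,Y]$. Here $m=1$ and $g\ne0$, so $V^*=0$ by (5). The peak reward alone identifies the parameter.

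Now add a drifting offset:
$$J=\theta_1+2y-\theta_2y^2,\qquad y\in[0,Y],\qquad p=2,\qquad Q=I.$$
If $\theta_2<1/Y$, the optimum is $Y$ and $V=0$. If $\theta_2>1/Y$, the optimum is $r=1/\theta_2$, with $\Delta_\theta(y)=(y-r)^2/r$ and $W_\theta=\operatorname{diag}(0,2r^3)$. The space $g^\perp$ is spanned by $e=(r^2,1)^T/\sqrt{1+r^4}$. The information per unit cost is proportional to
$$\frac{(e^T\phi(y))^2}{\Delta_\theta(y)}=\frac{r(y+r)^2}{1+r^4}.\tag{27}$$
This is largest at $y=Y$, so the best probe lies at the end of the range. Using $\min_{c>0}(c+ac^{-1/2})=3(a^2/4)^{1/3}$ in (5),
$$V(\theta)=3\Big(\frac{\sigma^2r^5}{4(1+r^4)(Y+r)^2}\Big)^{1/3}\le3\Big(\frac{\sigma^2}{16Y}\Big)^{1/3}.$$
Here $g$ is Lipschitz and $V^*>0$. Under Assumption 4, both Theorems 2 and 3 apply.

Call a family of controllers *small-signal* if the long-run mean of $\Delta_{\theta(k)}(y(k))^2$ is $o(\mathcal L_\epsilon)$. Almost all of its loss then comes from small deviations, which is the intended regime of perturbation methods. For such a family, $\mathcal L_\epsilon^{(\nu)}=(1+o(1))\mathcal L_\epsilon$ for each $\nu$.

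Passing to $V_\nu$ divides (27) by $1+\nu\Delta_\theta(y)$. As $\nu\to\infty$, the supremum of this ratio decreases to its limiting value at $y=r$. Theorem 1 and monotone convergence give
$$\liminf_{\epsilon\to0}\epsilon^{-1/3}\mathcal L_\epsilon\ge3\,\mathbb E\Big[\Big(\frac{\sigma^2r^3}{16(1+r^4)}\Big)^{1/3}\mathbf 1_{\theta_2>1/Y}\Big].$$
The right side is positive and increases with $Y$. For $Y\ge1$, every small-signal family is therefore worse than the optimum by a factor of at least $cY^{1/3}$, with $c>0$ independent of $Y$.

## VII. Application for MPPT

For maximum power point tracking (MPPT), [1] models power as a polynomial in the voltage and adjusts the voltage through an integrator. On a bounded voltage interval, Assumptions 1 and 5 hold. Curves with several peaks, such as those caused by partial shading, are allowed.

Suppose that the degree is at least two and that Assumptions 2 and 3 hold. With positive probability there is a unique nondegenerate interior peak, and then $W_\theta\ne0$. The direction that changes only the constant coefficient lies in $\ker W_\theta$ and outside $g^\perp$. Hence $W_\theta$ cannot also vanish on $g^\perp$, and $V^*>0$ by Remark 1. Theorem 4 thus gives the exact leading term of the unavoidable power loss in this model. For Gauss–Markov coefficients, the law (14) attains it.

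## VIII. Conclusion

For linearly parameterised rewards on a compact range, in slowly changing Gaussian environments with $1<p<3$, the steady-state dual control problem reduces at leading order to the design problem (4). With Gauss–Markov drift and integrator dynamics, one-step DCEE attains this limit once its exploration term is properly weighted. The results do not cover unknown drift statistics, smoother environments or input constraints. When $V^*=0$, they show only that the optimal loss is of smaller order.

## References

[1] Z. Li, W.-H. Chen, J. Yang and Y. Yan, "Dual control of exploration and exploitation for auto-optimisation control with active learning," arXiv:2301.11984, 2023.

[2] A. A. Feldbaum, "Dual control theory I," *Automation and Remote Control*, vol. 21, 1960.

[3] Y. Tan, W. H. Moase, C. Manzie, D. Nešić and I. M. Y. Mareels, "Extremum seeking from 1922 to 2010," *Chinese Control Conference*, 2010.

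[4] W.-H. Chen, C. Rhodes and C. Liu, "Dual control for exploitation and exploration (DCEE) in autonomous search," *Automatica*, vol. 133, 2021.

[5] S. Dong, H. Yang, Q. Liu and W.-H. Chen, "Real-time auto-optimization in unknown environments via structure-exploiting dual control for exploration and exploitation," arXiv:2605.22431, 2026.

[6] J. D. Roberts, "Extremum or hill-climbing regulation: a statistical theory involving lags, disturbances and noise," *Proc. IEE*, vol. 112, 1965.

[7] O. L. R. Jacobs and S. M. Langdon, "An optimal extremal control system," *Automatica*, vol. 6, 1970.

[8] N. B. Keskin and A. Zeevi, "Chasing demand: learning and earning in a changing environment," *Mathematics of Operations Research*, vol. 42, 2017.

[9] I. Bogunovic, J. Scarlett and V. Cevher, "Time-varying Gaussian process bandit optimization," *AISTATS*, 2016.

[10] M. Mandl and H. Kekkonen, "Sharper regret bounds for time-varying Gaussian process bandits with constant exploration," arXiv:2608.18863, 2026.

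[11] S. Min and D. Russo, "An information-theoretic analysis of nonstationary bandit learning," arXiv:2302.04452, 2023.

[12] A. Bardou and P. Thiran, "Asymptotic performance of time-varying Bayesian optimization," arXiv:2505.13012, 2025.

[13] T. Lattimore and C. Szepesvári, "The end of optimism? An asymptotic analysis of finite-armed linear bandits," *AISTATS*, 2017.

[14] I. Gradina, "Information-exploration trade-off under identification: sharp regret constants and probe-variance caps," arXiv:2612.11287, 2026.

[15] B. Wittenmark, "An active suboptimal dual controller for systems with stochastic parameters," *Automatic Control Theory and Applications*, vol. 3, 1975.

[16] L. Pronzato, "Adaptive optimization and D-optimum experimental design," *Annals of Statistics*, vol. 28, 2000.

[17] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

[18] M. C. Yovits and J. L. Jackson, "Linear filter optimization with game theory considerations," *IRE National Convention Record*, pt. 4, 1955.

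[19] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Transactions on Information Theory*, vol. 51, 2005.

[20] K. Fan, "Minimax theorems," *Proceedings of the National Academy of Sciences*, vol. 39, 1953.
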